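# Unrestricted Minimax Estimation of the Selected Guarantee Time for Several Exponential Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $k\ge2$ exponential populations have unknown guarantee times and share an unknown scale $\sigma$. A sample of size $n$ is drawn from each, the population with the largest (smallest) sample minimum is selected as the best (worst), and its guarantee time is estimated under scaled squared error. For $k=2$, Masihuddin and Misra (2021) found the estimators that are admissible and minimax among linear equivariant estimators. We remove both the linearity restriction and the restriction on $k$. For the selected best population, every linear estimator is dominated by an equivariant estimator in closed form, and none is minimax. As $k\to\infty$, the minimax root mean squared error over all estimators, in units of $\sigma/n$, is
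$$\tfrac12\log\frac{2k}{\log\log k}+o(1),$$
uniformly in $n$. An explicit equivariant estimator attains this value, and the best linear estimator exceeds it by an unbounded amount. For the selected worst population we find the exact minimax risk and a minimax estimator for every $k$ and $n$.

*AMS subject classifications:* 62F07 · 62F10 · 62C15 · 62C20

## 1 Introduction

A buyer who tests several brands of a component and keeps the most promising one will also want to know how good that brand is. Because the same data serve both purposes, the usual estimates are too optimistic. We study this problem when lifetimes from the $i$th population have the density
$$f(x\mid\mu_i,\sigma)=\sigma^{-1}e^{-(x-\mu_i)/\sigma},\qquad x\ge\mu_i,\quad i=1,\dots,k,$$
where $\mu_i$ is the guarantee time. A general Bayes and minimax treatment of estimation after selection is given by Sackrowitz and Samuel-Cahn (1986).

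For known $\sigma$, Misra and Singh (1993) obtained the uniformly minimum variance unbiased estimator (UMVUE) of the selected guarantee time. Known but unequal scales were treated by Arshad and Misra (2016), and under LINEX loss by Arshad and Abdalghani (2020). For unknown $\sigma$, Vellaisamy (2003) used differential inequalities to dominate the natural estimator, which is the analogue of the best affine equivariant estimator, by scale equivariant rules.

The closest work is Masihuddin and Misra (2021), which concerns $k=2$ and whose account of Vellaisamy's paper we follow. Their Theorems 4.1 and 5.2 identify the admissible and the minimax rules *within the linear equivariant class*, for the best and the worst population respectively. For the best population, their inadmissibility criterion covers neither the natural estimator nor the linear minimax estimator. They leave three questions open:

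* whether the natural estimator can be dominated by an affine and permutation equivariant rule;
* what happens to minimaxity when all estimators are allowed;
* how the results extend to $k>2$.

We answer the first question for every $k$ and every linear estimator. We solve the unrestricted minimax problem exactly for the worst population. For the best population we solve it up to an additive error in root mean squared error that vanishes as $k\to\infty$.

Section 2 fixes the notation. Section 3 shows that linear estimators for the best population are neither admissible nor minimax. Section 4 contains the main result, on the minimax risk. Section 5 treats the worst population, and Section 6 lists what remains open.

## 2 Preliminaries and Formulation

The following notation is used.

* $I(\cdot)$ is an indicator, $a^+=\max(a,0)$, and $\mathbb E[X;C]=\mathbb E[XI(C)]$.
* $X_{ij}$, $1\le i\le k$, $1\le j\le n$, are the independent observations, with $k,n\ge2$.
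* $X_i=\min_jX_{ij}$, and $Z_1\le\dots\le Z_k$ are the ordered $X_i$.
* $S=\sum_{i,j}(X_{ij}-X_i)$, $\;T=S/n$, $\;\tau=\sigma/n$ and $\nu=k(n-1)$.
* $Y_i=(X_i-\mu_i)/\tau$ and $Y^*=\max_iY_i$.

The $Y_i$ are independent standard exponential variables, and $T/\tau$ is an independent $\mathrm{Gamma}(\nu,1)$ variable. In particular,
$$\mathbb P(Y^*>\log k+u)\le e^{-u}.\tag{2.1}$$

Let $M$ and $N$ be the indices of the largest and the smallest $X_i$, and put $U=Y_M$. For $\theta=(\mu_1,\dots,\mu_k,\sigma)$, the risk of an estimator $\delta$ of $\mu_M$ and the minimax risk are
$$R(\theta,\delta)=\mathbb E_\theta\Big(\frac{\delta-\mu_M}{\tau}\Big)^2,\qquad \rho_{k,n}=\inf_\delta\sup_\theta R(\theta,\delta).$$
The infimum is over **all** estimators. By sufficiency and Jensen's inequality, only functions of $(X_1,\dots,X_k,T)$ need be considered. Our risk is $n^2$ times that of Masihuddin and Misra.

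We call $\delta$ *equivariant* if it is symmetric in the populations and commutes with the maps $x\mapsto ax+b$, $a>0$. The *linear* equivariant estimators are
$$\delta_c=Z_k-cT,\qquad c\in\mathbb R,$$
and $c=1/(\nu+1)$ gives the natural estimator. The risk of an equivariant estimator can be computed with $\tau=1$, and we take $\tau=1$ throughout Sections 3 and 4.

## 3 Inadmissibility and non-minimaxity of the linear estimators of $\mu_M$

Put
$$D=\sum_{i=1}^k(Z_k-X_i),\qquad G=T\big\{(1-D/T)^+\big\}^{\nu}.$$
For $k=2$, the statistic $G$ appears in the UMVUE of Masihuddin and Misra (2021). We shall use it with the opposite sign. Corrections built from a product over all populations, as $e^{-D}$ is, were used for selected scale parameters and hazard rates by Vellaisamy (1992) and Jha et al. (2021). The next lemma gives what is needed here.

**Lemma 3.1.** *For every $\theta$:*

1. $\mathbb EU\ge1$;
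2. $\mathbb E[Ue^{-D}]=\mathbb Ee^{-D}$;
3. $\mathbb E[De^{-D}]\ge\frac{k-1}2\,\mathbb Ee^{-D}$.

*Proof.* The density of $U$ is $e^{-u}\varphi(u)$, where $\varphi(u)=\sum_i\prod_{j\ne i}\mathbb P(X_j<\mu_i+u)$ is nondecreasing. Hence
$$\mathbb EU-1=\int_0^\infty(u-1)\{\varphi(u)-\varphi(1)\}e^{-u}du\ge0 .$$

Let $\tilde{\mathbb P}$ have density $e^{-D}/\mathbb Ee^{-D}$ with respect to $\mathbb P$. Under $\tilde{\mathbb P}$, the density of $(X_1,\dots,X_k)$ is $Ce^{-k\max x_i}$ on $\{x_i>\mu_i\text{ for all }i\}$, for a constant $C$. Put $m=\max\mu_j$ and $p(z)=\prod_j(z-\mu_j)$. Then $(M,Z_k)$ has density $Ce^{-kz}p(z)/(z-\mu_i)$ at $(i,z)$, $z>m$. Given $(M,Z_k)=(i,z)$, each other $X_j$ is uniform on $(\mu_j,z)$. Since $p(m)=0$, integration by parts gives
$$\tilde{\mathbb E}U=Ck\int_m^\infty p(z)e^{-kz}dz=C\int_m^\infty p'(z)e^{-kz}dz=1,$$
which is part 2.

Further, $\tilde{\mathbb E}[U\mid Z_k=z]$ is the harmonic mean of the numbers $z-\mu_j$, so it is at most their arithmetic mean. Thus $\tilde{\mathbb E}\sum_j(Z_k-\mu_j)\ge k$, and
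$$\tilde{\mathbb E}D=\tfrac12\Big\{\tilde{\mathbb E}\sum_j(Z_k-\mu_j)-\tilde{\mathbb E}U\Big\}\ge\frac{k-1}2.\qquad\blacksquare$$

**Theorem 3.1.** *For all $k,n\ge2$, every $\delta_c$ is dominated, strictly at every $\theta$, by an equivariant estimator. If $c<1/(\nu+1)$, it is dominated by $\delta_{1/(\nu+1)}$. If $c\ge1/(\nu+1)$, then $b=c\{\nu+(k+1)/2\}-1$ is positive and*
$$R\Big(\theta,\ \delta_c+\frac{b}{\nu+1}G\Big)\le R(\theta,\delta_c)-\frac{\nu b^2}{\nu+1}\,\mathbb E_\theta e^{-D/\tau}.$$

*Proof.* The risk $R(\theta,\delta_c)=\mathbb EU^2-2c\nu\,\mathbb EU+c^2\nu(\nu+1)$ is strictly decreasing in $c$ for $c\le\mathbb EU/(\nu+1)$. Lemma 3.1(1) therefore settles the first case.

In the second case $b\ge(k-1)/\{2(\nu+1)\}>0$. Integration against the gamma density gives
$$\mathbb E[G\mid D]=\nu e^{-D},\qquad \mathbb E[TG\mid D]=\nu(\nu+1+D)e^{-D}.$$
Since $0\le G\le(T-D)^+$, we also have $\mathbb E[G^2\mid D]\le\nu(\nu+1)e^{-D}$. As $T$ is independent of $(U,D)$, Lemma 3.1 shows that, for $a>0$,
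$$R(\theta,\delta_c+aG)-R(\theta,\delta_c)=2a\,\mathbb E[(U-cT)G]+a^2\mathbb EG^2\le\nu\{-2ab+(\nu+1)a^2\}\mathbb Ee^{-D}.$$
Take $a=b/(\nu+1)$. $\blacksquare$

**Remark 3.1.** For $k=2$, the natural estimator is dominated by
$$Z_2-\frac{S}{n(2n-1)}+\frac{S}{2n(2n-1)^2}\Big\{\Big(1-\frac{n(Z_2-Z_1)}S\Big)^+\Big\}^{2n-2}.$$

The gain in Theorem 3.1 is not uniform in $\theta$, so minimaxity needs a separate argument.

**Theorem 3.2.** *For all $k,n\ge2$ and $c\in\mathbb R$, some equivariant estimator has strictly smaller maximum risk than $\delta_c$.*

*Proof.* Let $g$ be the gap between the two largest $\mu_i$. The best population fails to be selected with probability at most $ke^{-g}$, and $U\le Y^*$. Hence, as $g\to\infty$, $R(\theta,\delta_c)\to r_\infty=\mathbb E(Y_1-cT)^2$ uniformly in the other parameters.

Now fix $g$ and let the $k-2$ smallest $\mu_i$ tend to $-\infty$. The first two moments of $U$ tend to their two-population values, which are $1+\frac12(g+1)e^{-g}$ and $2+\frac12(g^2+3g+3)e^{-g}$ (Masihuddin and Misra, 2021, Lemma 4.1). So the risk tends to
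$$r_\infty+\tfrac12e^{-g}\{g^2+3g+3-2c\nu(g+1)\},$$
which exceeds $r_\infty$ for large $g$. Writing $\bar r=\sup_\theta R(\theta,\delta_c)$, we can therefore choose $\eta>0$ and $g_0$ such that $R(\theta,\delta_c)\le\bar r-\eta$ whenever $g>g_0$.

For $K\ge1$, let $G_K=T\,I(Z_k-Z_{k-1}>KT)$. If the best population has $Y_i>2$ and all others have $Y_j<1$, then $U>2$ and $Z_k-Z_{k-1}>1$. Intersecting this event with $\{T<1/K\}$ gives $\mathbb E[UG_K]\ge C_1K^{-\nu-1}$. For $g\le g_0$ we have $Z_k-Z_{k-1}\le g_0+Y^*$, and so $\mathbb E[TG_K]\le C_2K^{-\nu-2}$. Here $C_1,C_2>0$ do not depend on $\theta$ or $K$.

Fix $K$ so large that $\mathbb E[(U-cT)G_K]$ is bounded below by a positive constant on $\{g\le g_0\}$. We have
$$R(\theta,\delta_c-aG_K)=R(\theta,\delta_c)-2a\,\mathbb E[(U-cT)G_K]+a^2\mathbb EG_K^2 .$$
For small $a>0$, this is uniformly below $\bar r$ on $\{g\le g_0\}$, and it is at most $\bar r-\eta+O(a)$ elsewhere. $\blacksquare$

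## 4 The minimax risk and an asymptotically minimax estimator of $\mu_M$

The hardest configurations have nearly all the $\mu_i$ at one level and a few about $\log k$ higher. Then $U$ is either near $0$ or near $\log k$, and the data say little about which case has occurred. Our estimator subtracts from $Z_k$ a constant near the midpoint, together with a correction computed from the upper order statistics.

### 4.1 The estimator

In Sections 4.1 and 4.2, $k$ exceeds a sufficiently large absolute constant, and all constants in $O(\cdot)$ are absolute. Put
$$L=\log k,\quad \ell=\log L,\quad J=\lceil\sqrt k\,\rceil,\quad \Lambda=\frac\ell2-4\log\ell,\quad \gamma=\frac12\log\frac k\Lambda,\quad y(s)=\Big(\log\frac\Lambda s\Big)^+ .$$
Note that $e^{2\Lambda}=L/\ell^8$. For a finite family $\xi=(\xi_i)$ of positive numbers, define
$$t=\min_i\xi_i,\qquad Q=\sum_i\frac t{\xi_i}I(\xi_i<\Lambda),$$
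$$h(\xi)=I\Big(\frac1L\le t<\Lambda\Big)\left\{\frac{e^{2t}-1}{2t}\big[\min(Q,\ell^3)-2t\,y(t)\big]+\frac{e^{2t}-e^{4t-2\Lambda}}{\ell}\right\}.$$
Since $t\,y(t)\le\Lambda$ and $(e^{2t}-1)/(2t)\le e^{2t}$,
$$|h|\le2\ell^3e^{2t}I(t<\Lambda)\le2L/\ell^5.\tag{4.1}$$

Let $\hat\tau=T/\nu$ and $\hat\xi_j=J\exp\{-(Z_j-Z_{k-J})/\hat\tau\}$ for $k-J<j\le k$. The proposed estimator is
$$\delta^*=Z_k-\hat\tau\{\gamma+h(\hat\xi)\}.\tag{4.2}$$
It is equivariant.

### 4.2 Bounds for its risk

Let $\mathcal J$ be the set of indices of the $J$ largest $X_i$, and let $\mathcal F$ be the $\sigma$-field generated by $\mathcal J$ and $Z_{k-J}$. Conditioning on the next order statistic in this way is familiar from priority sampling (Duffield et al., 2007). We write $\mathbb P_{\mathcal F}$ and $\mathbb E_{\mathcal F}$ for conditioning on $\mathcal F$.

By lack of memory, given $\mathcal F$ the variables $Y_i'=X_i-\max(\mu_i,Z_{k-J})$, $i\in\mathcal J$, are independent standard exponentials. For $i\in\mathcal J$ set
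$$\xi_i=Je^{-(X_i-Z_{k-J})},\qquad w_i=J^{-1}e^{(\mu_i-Z_{k-J})^+},\qquad x_i=\log(k/J)+\mu_i-Z_{k-J}.$$
Then $\xi_i=e^{-Y'_i}/w_i$. So, given $\mathcal F$, the $\xi_i$ are independent and uniform on $(0,1/w_i)$. From now on $t,Q,h$ refer to this family, and $t=\xi_M$.

Let $W=\sum_{\mathcal J}w_i\ge1$ and $B_0=\{i\in\mathcal J:w_i=1/J\}$. The definitions give
$$U=L-x_M-\log t,\qquad U\ge Y_M',\qquad U=Y'_M\ \text{ if }M\notin B_0.\tag{4.3}$$

Part 3 of the next lemma is an identity of the type used to construct UMVUEs after selection (Robbins, 1988; Misra and Singh, 1993).

**Lemma 4.1.**

1. *$\mathbb P_{\mathcal F}(t>s)\le e^{-Ws}$ and $\mathbb P_{\mathcal F}(t\le s)\le Ws$. The conditional density of $\log t$ is at most $1$.*
2. *There is an $\mathcal F$-measurable $\kappa\in(0,1/W]$ such that $\mathbb P_{\mathcal F}(M=i)\ge\kappa w_i$ for all $i\in\mathcal J$, with equality on $B_0$.*
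3. *For measurable $\psi\ge0$ and $i\in\mathcal J$,*
$$\mathbb E_{\mathcal F}\Big[\frac t{\xi_i}\psi(\xi_i)\Big]=\mathbb E_{\mathcal F}\Big[\int_t^{1/w_i}\frac{\psi(u)}u\,du;\ M=i\Big].$$
*The same holds for any $\mathcal F$-measurable subfamily, with its own minimum and minimizing index.*
4. *$\sum_{\mathcal J}(1-x_i)^+\le J(1+\zeta)$, where $\zeta\ge0$ is $\mathcal F$-measurable and $\mathbb E\zeta\le\sqrt{2/J}$.*

*Proof.* Let $F(s)=\mathbb P_{\mathcal F}(t>s)=\prod_j(1-w_js)^+$. The two tail bounds follow at once. The pair $(M,t)$ has conditional density $F(s)w_i/(1-w_is)$ for $s<1/\max_j w_j$. On this range, $s$ times the density of $t$ is the probability that exactly one $\xi_i$ is below $s$. This proves part 1.

For part 2 take $\kappa=\int_0^J F(s)(1-s/J)^{-1}ds$ and use $w_i\ge1/J$. Summing over $i$ gives $\kappa W\le1$.

In part 3, condition also on $m=\min_{j\ne i}\xi_j$. Both sides then equal $w_i\int_0^{1/w_i}\min(u,m)\psi(u)u^{-1}du$.

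For part 4, let $\Sigma=\sum_{i=1}^k(Y_i-\log(k/J))^+$. It has mean $J$ and variance at most $2J$. If $i\in\mathcal J$ and $x_i<1$, then $i\in B_0$ and $Y_i-\log(k/J)=Y_i'-x_i$. Sum over these $i$ and take conditional expectations to get $\sum_{\mathcal J}(1-x_i)^+\le\mathbb E_{\mathcal F}\Sigma$. Take $\zeta=\mathbb E_{\mathcal F}|\Sigma/J-1|$. $\blacksquare$

On the event $\{W\le L^3\}$ we split $\mathcal J$ into two groups. Let $\varepsilon=k^{-1/5}$. At most $L^3/\varepsilon$ weights exceed $\varepsilon$, so the remaining weights sum to at least $1-L^3/(\varepsilon J)\ge1-\varepsilon$. The weights in $B_0$ sum to at most $1$. Adding small weights to $B_0$ one at a time, if necessary, we obtain an $\mathcal F$-measurable set $B$ with
$$B_0\subseteq B\subseteq\mathcal J,\qquad \max_Bw_i\le\varepsilon,\qquad 1-\varepsilon\le\sum_Bw_i\le1.\tag{4.4}$$
Let $A=\mathcal J\setminus B$ and define
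$$(\chi,\ \Delta,\ \Delta_0)=\begin{cases}\big(1,\ \ U,\ \ \min\{U,y(t)\}\big),&M\in A,\\[2pt] \big(-1,\ \ 2\gamma-U,\ \ \min(x_M,1)-y(t)\big),&M\in B.\end{cases}$$
By (4.3), $2\gamma-U=x_M-\log(\Lambda/t)$. Therefore
$$\Delta_0\le\Delta,\qquad (U-\gamma-h)^2=(\gamma+\chi h-\Delta)^2.\tag{4.5}$$

The function $h$ was chosen to make the following inequality hold for every configuration of the weights.

**Lemma 4.2.** *On $\{W\le L^3\}$,*
$$\mathbb E_{\mathcal F}\big[\chi h-\Delta_0+h^2/\gamma\big]\le\zeta+O(1/\ell).$$

*Proof.* Write $h=h_1+h_2-r$, where
$$h_1=\frac{e^{2t}-1}2\Big\{\frac Qt-2y(t)\Big\},\qquad h_2=\frac{e^{2t}-e^{4t-2\Lambda}}\ell\,I(t<\Lambda).$$
All of $h_1,h_2,r$ vanish for $t\ge\Lambda$. Let $\mathbb E'$ denote expectation given $\mathcal F$ and $(\xi_i)_{i\in A}$. Put
$$z=\min\big(\Lambda,\min_A\xi_i\big),\qquad q=\sum_A\xi_i^{-1}I(\xi_i<\Lambda),$$
with $z=\Lambda$ if $A$ is empty. If $z=\Lambda$, then $q=y(z)=0$.

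*Step 1: the term $h_1$.* By (4.4), for $0<s\le\Lambda$,
$$\prod_B(1-w_js)=e^{-s}\{1+O(\varepsilon\Lambda^2)\},\qquad \sum_B\frac{w_j}{1-w_js}=1+O(\varepsilon\Lambda).$$
The second estimate remains true with one term deleted. Under $\mathbb E'$, up to factors $1+O(\varepsilon\Lambda^2)$, we therefore have the following.

* The event $\{M\in B,\ t\in ds\}$ has probability $e^{-s}ds$ for $s<z$.
* If $z<\Lambda$, the event $\{M\in A\}$ has probability $e^{-z}$, and $t=z$ on it.
* Given $M$ and $t=s<\Lambda$, the unselected members of $B$ contribute $y(s)$ to the mean of $Q/t$, because member $j$ contributes $y(s)w_j/(1-w_js)$.

Since $e^{-s}(e^{2s}-1)/2=\sinh s$, it follows that
$$\begin{aligned}
\mathbb E'[h_1;M\in A]&\doteq\{q-y(z)\}\sinh z, &\quad \mathbb E'[tq]&\doteq q\int_0^ze^{-s}ds,\\
\mathbb E'[h_1;M\in B]&\doteq\int_0^z\Big\{\frac1s+q-y(s)\Big\}\sinh s\,ds, &\quad \mathbb E'[y(t);M\in B]&\doteq\int_0^zy(s)e^{-s}ds .
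\end{aligned}$$
Here $\doteq$ means equality up to $O(\varepsilon L(1+zq))$. This error bound uses $\sinh s\le se^\Lambda$, $sy(s)\le\Lambda$ and $\Lambda^4e^\Lambda\le L$.

The function $\{q-y(s)\}\sinh s$ vanishes at $0+$. On $(0,\Lambda)$ its derivative is $\{q-y(s)\}\cosh s+s^{-1}\sinh s$. Hence
$$\mathbb E'[\chi h_1]\doteq\int_0^z\{q-y(s)\}(\cosh s-\sinh s)\,ds\doteq\mathbb E'[tq]-\mathbb E'[y(t);M\in B].$$
Lemma 4.1(3) with $\psi(u)=I(u<\Lambda)$, summed over $i\in A$, gives together with (4.3)
$$\mathbb E_{\mathcal F}[tq]=\mathbb E_{\mathcal F}[\min\{U,y(t)\};M\in A].$$
Applied to the subfamily $A$, it gives $\mathbb E_{\mathcal F}[zq]\le\mathbb E_{\mathcal F}\max_{\mathcal J} Y_i'\le L$. Thus
$$\mathbb E_{\mathcal F}[\chi h_1-\Delta_0]=-\mathbb E_{\mathcal F}[\min(x_M,1);M\in B]+O(\varepsilon L^2).$$
Since $x_i<1$ only on $B_0$, parts 2 and 4 of Lemma 4.1 yield
$$\mathbb E_{\mathcal F}[\min(x_M,1);M\in B]=\mathbb P_{\mathcal F}(M\in B)-\frac\kappa J\sum_{B_0}(1-x_i)^+\ge\kappa(1-\varepsilon)-\kappa(1+\zeta).$$
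As $\kappa\le1$, we conclude that
$$\mathbb E_{\mathcal F}[\chi h_1-\Delta_0]\le\zeta+O(\varepsilon L^2).\tag{4.6}$$

*Step 2: the term $h_2$ compensates for $h^2$.* The same conditional probabilities give
$$\ell\,\mathbb E'[\chi h_2]=e^z-e^{3z-2\Lambda}-\int_0^z(e^s-e^{3s-2\Lambda})\,ds+O(\varepsilon L)\le2-\tfrac23e^{3z-2\Lambda}.$$
This includes the case $z=\Lambda$, in which the first two terms cancel. They also give $\mathbb E'[e^{4t};t<\Lambda]\le2e^{3z}$. By (4.1) and $\gamma\ge L/3=\ell^8e^{2\Lambda}/3$,
$$\mathbb E'[h^2/\gamma]\le24\,\ell^{-2}e^{3z-2\Lambda}.$$
For $\ell\ge36$ we obtain
$$\mathbb E_{\mathcal F}[\chi h_2+h^2/\gamma]\le2/\ell.\tag{4.7}$$

*Step 3: the remainder.* If $1/L\le t<\Lambda$, then $0\le r\le L(Q-\ell^3)^+$. If $t<1/L$, then $Q\ge1\ge2ty(t)$, so $0\le r\le3Q$. In particular, $-\chi r\le rI(M\in B)$.

For $s<\Lambda$ let $\lambda(s)=1/\{1+2y(s)\}$. Using $e^v-1\le2v$ on $[0,1]$, we find for every $j\in\mathcal J$ with $w_js<1$ that
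$$\mathbb E_{\mathcal F}\Big[\exp\Big\{\lambda(s)\frac s{\xi_j}I(\xi_j<\Lambda)\Big\};\ \xi_j>s\Big]\le1-w_js+2\lambda(s)w_js\,y(s)\le1 .$$
If $w_js\ge1$, the left side is zero. Multiply over the unselected indices and use $\sum_Bw_i\le1$. For $\psi\ge0$ this gives
$$\mathbb E_{\mathcal F}\big[\psi(t)e^{\lambda(t)Q};\ M\in B,\ t<\Lambda\big]\le e\int_0^\Lambda\psi(s)\,ds .$$
Now $u^+\le\lambda^{-1}e^{\lambda u}$, and $1/\lambda(s)\le3\ell$ for $s\ge1/L$. Therefore
$$\mathbb E_{\mathcal F}[r;M\in B]\le3eL\Lambda\ell\,e^{-\ell^2/3}+3e\int_0^{1/L}\{1+2y(s)\}\,ds=O(\ell/L).\tag{4.8}$$

Adding (4.6), (4.7) and (4.8) proves the lemma. $\blacksquare$

**Lemma 4.3.** *Uniformly in $\theta$, $\ \mathbb E(U-\gamma-h)^2\le\gamma^2+O(L/\ell)$.*

*Proof.* By (2.1) and (4.1), $\mathbb E(U-\gamma-h)^4=O(L^4)$. By the Cauchy–Schwarz inequality, an event of probability $O(L^{-3})$ contributes only $O(\sqrt L)$ to the second moment. By a union bound and Lemma 4.1(1)–(2), each of the following events has such a probability:
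$$\{\max_{\mathcal J} Y_i'>0.7L\},\qquad\{W>L^3\}\cap\{M\in B_0\text{ or }t\ge1/L\},\qquad\{W\le L^3,\ t\notin[L^{-6},L]\}.$$
Consider outcomes outside these three events.

If $W>L^3$, then $h=0$ and $0\le U=Y_M'\le2\gamma$. The squared error is then at most $\gamma^2$.

If $W\le L^3$ and $M\in A$, then $\Delta=Y_M'\le0.7L$. If $W\le L^3$ and $M\in B$, then $U\ge-\log(w_Mt)\ge L/5-\ell$, so $\Delta\le0.8L+\ell$. In both cases $\Delta_0\le1+y(t)=O(\ell)$, while $2(\gamma+\chi h)=L+o(L)$. Hence $\Delta_0\le\Delta\le2(\gamma+\chi h)-\Delta_0$, and (4.5) gives
$$(U-\gamma-h)^2\le(\gamma+\chi h-\Delta_0)^2\le\gamma^2+2\gamma\big(\chi h-\Delta_0+h^2/\gamma\big)+2\Delta_0^2 .$$
The second inequality holds on all of $\{W\le L^3\}$. So the last expression is nonnegative there, and we may integrate it over that whole event.

By (4.3), $|\Delta_0|\le1+y(t)+(\log t)^++(Y^*-L)^+$. Lemma 4.1(1) and (2.1) then give $\mathbb E[\Delta_0^2;W\le L^3]=O(\ell^2)$. With Lemma 4.2 we obtain
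$$\mathbb E(U-\gamma-h)^2\le\gamma^2+2\gamma\{\mathbb E\zeta+O(1/\ell)\}+O(\ell^2)+O(\sqrt L).$$
Since $\mathbb E\zeta\le\sqrt{2/J}$, the lemma follows. $\blacksquare$

It remains to account for the estimation of the scale. Write $\hat t,\hat Q,\hat h$ for the quantities computed from $\hat\xi$, and $\|\cdot\|$ for the root mean square.

**Lemma 4.4.** *Uniformly in $\theta$ and $n$, $\ \|\hat\tau(\gamma+\hat h)-(\gamma+h)\|=O(L^{3/2}k^{-1/8})$.*

*Proof.* The variable $\hat\tau$ has mean $1$ and variance $1/\nu\le1/k$. Let $\alpha=Lk^{-1/4}$. By Chebyshev's inequality and Lemma 4.1(1), the following two statements hold outside an event of probability $O(\alpha)$:

* $|1/\hat\tau-1|\le k^{-1/4}$;
* $\log t$ is at distance more than $\alpha$ from both $-\log L$ and $\log\Lambda$.

Suppose they hold. Up to order, $\hat\xi$ is the image of $\xi$ under the increasing map $s\mapsto J(s/J)^{1/\hat\tau}$. This map moves $\log s$ by at most $\alpha$ on $[1/(2L),J]$. So either $h=\hat h=0$, or both $t$ and $\hat t$ lie in $[1/L,\Lambda)$. In the latter case,
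$$e^{-2\alpha}(Q-Q')\le\hat Q\le e^{2\alpha}(Q+Q'),\qquad Q'=\sum_i\frac t{\xi_i}I\big(|\log(\xi_i/\Lambda)|\le\alpha\big).$$
Thus $\min(Q,\ell^3)$ changes by $O(\ell^3\alpha+Q')$. On $[1/L,\Lambda)$, the partial derivatives of $h$ with respect to $\log t$ and $\min(Q,\ell^3)$ are $O(L)$ and $O(L/\ell^8)$ respectively. Hence $|\hat h-h|=O(L(\alpha+Q'))$.

By Lemma 4.1(3), $\mathbb EQ'\le2\alpha$. Since $|h|,|\hat h|\le L$ always, it follows that $\mathbb E(\hat h-h)^2=O(L^2\alpha)$. Finally, $\|(\hat\tau-1)(\gamma+\hat h)\|\le2L/\sqrt k$. $\blacksquare$

### 4.3 The minimax risk

We can now prove the main result. Its lower bound uses a product prior, as in Sackrowitz and Samuel-Cahn (1986).

**Theorem 4.1.**

*(a) For all $k,n\ge2$, $\ \rho_{k,n}\ge\sup_{u>0}u^2(1-\tanh^ku)$.*

*(b) As $k\to\infty$, uniformly in $n\ge2$,*
$$\sqrt{\rho_{k,n}}=\frac12\log\frac{2k}{\log\log k}+O\Big(\frac{\log\log\log k}{\log\log k}\Big).$$
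*The same expansion holds for $\sup_\theta R(\theta,\delta^*)^{1/2}$, with $\delta^*$ given by (4.2).*

*(c) For all $k,n\ge2$,*
$$\tfrac12\log k-\tfrac12\le\inf_c\sup_\theta R(\theta,\delta_c)^{1/2}\le\tfrac12\log k+2 .$$

*Proof.* (a) Let the $\mu_i$ be independent, equal to $2u$ with probability $\pi=1/(1+e^{2u})$ and to $0$ otherwise. The posterior factorizes over the populations, and $T$ carries no information about the $\mu_i$. For $x>2u$ we have $\pi e^{-(x-2u)}=(1-\pi)e^{-x}$. So on $\{Z_k>2u\}$ the two values of $\mu_M$ are equally likely a posteriori, and the posterior variance is $u^2$. Marginally $\mathbb P(X_i\le2u)=1-2\pi=\tanh u$. The Bayes risk is therefore at least $u^2(1-\tanh^ku)$.

(b) In (a), choose $u$ so that $2\pi=(\ell+\log\ell)/k$. Then $\tanh^ku\le1/(L\ell)$ and $2u=\log(2k/\ell)+O(\ell^{-1}\log\ell)$. Hence
$$\sqrt{\rho_{k,n}}\ge u\Big(1-\frac1{L\ell}\Big)=\frac12\log\frac{2k}\ell+O\Big(\frac{\log\ell}\ell\Big).$$
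In the other direction, $\delta^*-\mu_M=U-\hat\tau(\gamma+\hat h)$. Lemmas 4.3 and 4.4 and Minkowski's inequality give
$$\sup_\theta R(\theta,\delta^*)^{1/2}\le\gamma+O(1/\ell)=\frac12\log\frac{2k}\ell+O\Big(\frac{\log\ell}\ell\Big).$$

(c) We have $R(\theta,\delta_c)\ge(\mathbb EU-c\nu)^2$. When all the $\mu_i$ are equal, $\mathbb EU=\sum_{j\le k}1/j\ge\log k$. When one $\mu_i$ tends to $+\infty$, $\mathbb EU\to1$. This gives the lower bound.

For the upper bound take $c=L/(2\nu)$ and use $|U-L/2|\le L/2+(Y^*-L)^+$. By (2.1),
$$R(\theta,\delta_c)^{1/2}\le\frac L2+\sqrt2+\frac L{2\sqrt k}\le\frac L2+2.\qquad\blacksquare$$

**Remark 4.1.** (a) Squaring the expansion gives
$$\rho_{k,n}=\tfrac14(\log k)^2-\tfrac12\log k\,\log\log\log k+\tfrac{\log2}2\log k+o(\log k).$$
The best linear estimator matches only the first term. Its maximum root risk exceeds the optimum by $\frac12\log\log\log k+O(1)$.

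(b) The lower bound holds $\sigma$ fixed, so the expansion is also valid when $\sigma$ is known.

## 5 An exact minimax estimator after selection of the worst population

For an estimator $d$ of $\mu_N$, let $R_1(\theta,d)=\mathbb E_\theta\{(d-\mu_N)/\tau\}^2$, and put $U_1=Y_N$. Two moment inequalities replace the explicit formulas that are available for $k=2$.

**Lemma 5.1.** *For every $\theta$, $\ \mathbb EU_1\le1$ and $\mathbb EU_1^2\le2\,\mathbb EU_1$.*

*Proof.* The density of $U_1$ is $e^{-u}\varphi_1(u)$, where $\varphi_1(u)=\sum_i\prod_{j\ne i}\mathbb P(X_j>\mu_i+\tau u)$ is nonincreasing. Both $u-1$ and $u(u-2)$ integrate to zero against $e^{-u}$. Hence
$$\mathbb E(U_1-1)=\int_0^\infty(u-1)\{\varphi_1(u)-\varphi_1(1)\}e^{-u}du\le0,$$
$$\mathbb E[U_1(U_1-2)]=\int_0^\infty u(u-2)\{\varphi_1(u)-\varphi_1(2)\}e^{-u}du\le0.\qquad\blacksquare$$

**Theorem 5.1.** *For all $k,n\ge2$, the estimator*
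$$d^*=Z_1-\frac{S}{n\{k(n-1)+1\}}$$
*is minimax among all estimators of $\mu_N$, and the minimax risk is $(\nu+2)/(\nu+1)$.*

*Proof.* By Lemma 5.1,
$$R_1(\theta,d^*)=\mathbb EU_1^2-\frac{2\nu}{\nu+1}\mathbb EU_1+\frac\nu{\nu+1}\le\frac{2\,\mathbb EU_1+\nu}{\nu+1}\le\frac{\nu+2}{\nu+1}.$$

For the lower bound, write an arbitrary estimator as $Z_1-\phi(X,T)$, where $X=(X_1,\dots,X_k)$. Take the prior under which $1/\tau\sim\mathrm{Gamma}(\alpha,1)$ and, independently, the $\mu_i$ are independent and uniform on $(0,K)$.

Given $(\tau,T,Y_1,\dots,Y_k)$, the vector $X$ is uniform on $\prod_i(\tau Y_i,K+\tau Y_i)$. For $0<b<K$ let $I_b=I(\tau Y^*\le b)$. When $I_b=1$, this cube contains $(b,K)^k$. Writing $N(x)$ for the index of the smallest coordinate of $x$, the average risk is therefore at least
$$K^{-k}\int_{(b,K)^k}\mathbb E\big[\{Y_{N(x)}-\phi(x,T)/\tau\}^2I_b\big]\,dx\ \ge\ (1-b/K)^k\,r_b .$$
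Here we have used the exchangeability of the $Y_i$ and minimized conditionally on $T$, so that
$$r_b=\mathbb E[Y_1^2I_b]-\mathbb E\left[\frac{\{\mathbb E[Y_1I_b/\tau\mid T]\}^2}{\mathbb E[I_b/\tau^2\mid T]}\right].$$
Letting $K\to\infty$ shows that the minimax risk is at least $r_b$.

The ratio in the last display is at most $2$, by the Cauchy–Schwarz inequality. Given $T$, the variable $1/\tau$ has a gamma law with shape $\nu+\alpha$. So the ratio tends to $(\nu+\alpha)/(\nu+\alpha+1)$ as $b\to\infty$. By dominated convergence, $r_b\to2-(\nu+\alpha)/(\nu+\alpha+1)$. Let $\alpha\downarrow0$. $\blacksquare$

**Remark 5.1.** For $k=2$, $d^*$ is the estimator that Masihuddin and Misra (2021, Theorem 5.2) proved minimax within the linear class. By Theorem 5.1 it is minimax without restriction, and so is every estimator that dominates it.

## 6 Closing remarks

The restriction to linear estimators has different effects for the two selection goals. For the worst population it costs nothing in maximum risk, for any $k$ and $n$. For the best population it excludes every admissible and every minimax estimator, already at $k=2$, and its cost in root risk is unbounded in $k$.

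The exact value of $\rho_{k,n}$ for fixed $k$, including $k=2$, is not determined here, and neither is an estimator that attains it. The estimator $\delta^*$ serves to establish the expansion in Theorem 4.1. Its constants have not been tuned and require extremely large $k$, so we do not propose it for practical use. The estimators of Theorems 3.1 and 5.1 apply to all $k$ and $n$, but we do not claim that they are admissible.
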